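# Approximate Controllability with Finitely Many Inputs: Diagonal Noise and Analytic Noise on Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar drift inputs are needed for the mean-square approximate controllability of $dX=(AX+Bu)dt+CX\,dW$, where $W$ is a one-dimensional Brownian motion. We treat two parabolic settings.

In the first, $A$ and $C$ are jointly dissipative and diagonal in the same orthonormal basis. Finitely many inputs suffice if and only if the joint eigenvalues have bounded multiplicity and lie on a plane algebraic curve. If they are simple and their Zariski closure is a curve with no isolated points, the least number of inputs is the degree of that curve. Thus the Dirichlet heat equation on an interval with $C=(-\Delta)^s$, $0<s<1/2$, needs exactly $q$ inputs when $s=p/q$ in lowest terms, and no finite number suffices when $s$ is irrational. Yet two inputs pass the stochastic Hautus test for all these $s$.

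In the second, $A$ is the Laplacian of a flat torus and $C$ is multiplication by a nonconstant real-analytic function $c$. Finitely many inputs with square integrable profiles suffice if and only if the torus is a circle. On the circle, the profiles can be chosen smooth if and only if $P(c,c')=0$ for some nonzero polynomial $P$.

**AMS Classification.** 93B05, 60H15

## 1 Preliminaries

We study the linear stochastic control system
$$
dX_t^{x,u}=\Big(AX_t^{x,u}+\sum_{i=1}^m u^i_t\,b_i\Big)dt+CX_t^{x,u}\,dW_t,\qquad X_0^{x,u}=x\in H, \tag{1}
$$
in a separable real Hilbert space $H$. The control consists of $m$ real processes $u^i$, the *inputs*, which act through fixed vectors $b_i\in H$, the *profiles*. We write $Bu=\sum u^ib_i$. Our question is the following: given $A$ and $C$, what is the least $m$ for which some choice of profiles makes (1) approximately controllable?

Without noise the answer is classical. If $A$ is self-adjoint with compact resolvent, the least number is the largest multiplicity of an eigenvalue (Fattorini [7], Triggiani [20]). The Hautus test therefore gives the exact count.

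For stochastic systems in finite dimensions, approximate controllability was characterized through invariant subspaces by Buckdahn, Quincampoix and Tessitore [4] and by Goreac [8]. Lü and Wang [18] have extended this to several Brownian motions and to exact null controllability.

In infinite dimensions, Goreac [9, Theorem 2] obtained, for self-adjoint $A$ and under a joint dissipativity hypothesis, the necessary condition
$$
|B^*y|+|(A^*+\lambda C^*-\alpha I)y|>0\quad\text{for } y\ne0. \tag{2}
$$
Here $\alpha<0$, and $\lambda$ runs over a set of real parameters. When $A$ and $C$ are diagonal, (2) bounds $m$ from below by the number of joint eigenvalues on a straight line. Both examples of [9] are heat equations with one scalar input, for which only necessary conditions are derived. They are the origin of our question.

The other results on stochastic heat equations known to us concern controls that are arbitrary functions on a subdomain, and so have infinitely many inputs. We mention Barbu, Răşcanu and Tessitore [1], Tang and Zhang [19], who add a control in the diffusion, and Lü [16]. Diagonal noises are treated in [11]. For analytic noise coefficients on the standard torus, Lü and Wang [17] prove null and approximate controllability from any set of positive measure; see also [12]. Huang and Liu [15] show that null controllability can fail for a smooth coefficient. To our knowledge, the least number of inputs in the presence of a non-scalar noise has not been studied.

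For diagonal systems we show that the lines of (2) must be replaced by algebraic curves. If $m$ inputs suffice, all but finitely many joint eigenvalues lie on a curve of degree at most $m$. This count is exact for simple joint eigenvalues whose Zariski closure is a curve with no isolated points (Theorem 1). For the heat equation on a flat torus with a nonconstant analytic noise coefficient, where $A$ and $C$ do not commute, we decide in every dimension whether finitely many square integrable, or smooth, profiles suffice (Theorem 2).

The paper is organized as follows. Section 2 fixes the two settings. Section 3 derives a sufficient condition from the dual equation. Section 4 gives the obstruction behind the negative results: controllability by $m$ inputs requires arbitrarily large finite-dimensional spaces which $A$ and $C$ enlarge by at most $m$ dimensions. Sections 5 and 6 contain the two theorems, each followed by examples.

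## 2 Introduction

Let $W$ be a one-dimensional Brownian motion and $(\mathcal F_t)$ its augmented natural filtration. Controls are progressively measurable, with $\mathbb E\int_0^T|u_t|^2dt<\infty$. We work under one of two assumptions.

**(D)** *The real operators $A$ and $C$, with their natural domains, are diagonal in an orthonormal basis $(e_n)_{n\ge1}$ of the complexification of $H$:*
$$Ae_n=\alpha_ne_n,\qquad Ce_n=\gamma_ne_n .$$
*The $\alpha_n$ are real and tend to $-\infty$, and $\sup_n(\alpha_n+a|\gamma_n|^2)<\infty$ for some $a>\frac12$.*

**(T)** *$H=L^2(\mathbb T)$, where $\mathbb T=\mathbb R^N/\Gamma$ for a lattice $\Gamma$; $A=\Delta$; and $C$ is multiplication by a nonconstant real-analytic function $c:\mathbb T\to\mathbb R$.*

The last condition in (D) is the joint dissipativity of [9], up to a constant. It implies $\gamma_n=O(|\alpha_n|^{1/2})$ as $n\to\infty$.

In both cases (1) has a unique solution in $C([0,T];L^2(\Omega;H))$. Under (T) this is the mild solution [5]. Under (D) one solves coordinate by coordinate and sums the Itô estimates, which are uniform in $n$.

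**Definition 1.** Equation (1) is *approximately controllable at time $T$* if $\inf_u\mathbb E|X_T^{x,u}-\xi|^2=0$ for all $x\in H$ and $\xi\in L^2(\Omega,\mathcal F_T;H)$. It is *approximately null-controllable at time $T$* if this holds for $\xi=0$.

Let $\mu$ be the least $m$ for which some profiles give approximate controllability at every time $T>0$. Let $\mu_0$ be the least $m$ for which some profiles give approximate null-controllability at some time. Thus $\mu_0\le\mu\le\infty$.

Real and imaginary parts decouple in (1), so neither property changes if states, targets and controls are allowed to be complex. From now on spaces are complex unless stated otherwise, while the profiles that we count remain real.

By a *module* we mean a vector space on which $A$ and $C$ act as everywhere defined linear maps. We write $\mathcal A$ for the unital algebra they generate. The main examples are $\mathcal E=\bigcap_jD(A^j)$, the space $\mathbb C^J$ of all sequences indexed by $J\subset\mathbb N$ under (D), and the space $\mathcal D'(\mathbb T)$ of distributions under (T).

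**Definition 2.** A subspace $V$ of a module is *saturated* if
$$v\in V\ \text{ and }\ Cv\in V\quad\Longrightarrow\quad Av\in V .$$

In finite dimensions this says that $V^\perp$ is $(A^*;C^*)$-strictly invariant in the sense of [4]. The notion does not change when $A$ is replaced by $A+\lambda C$. The inverse image of a saturated subspace under a map of modules is saturated.

## 3 The dual equation

For $\xi\in L^2(\Omega,\mathcal F_T;H)$, the backward equation
$$
dY_t=-(A^*Y_t+C^*Z_t)dt+Z_t\,dW_t,\qquad Y_T=\xi, \tag{3}
$$
has a unique adapted solution with $Y\in C([0,T];L^2(\Omega;H))$ and $Z\in L^2([0,T]\times\Omega;H)$. Under (T) this follows from [14]. Under (D) one again works coordinate by coordinate. The estimates are uniform because $2|\gamma_n||y||z|\le 2a|\gamma_n|^2|y|^2+\frac1{2a}|z|^2$.

In both cases
$$\mathbb E\langle X_T^{0,u},\xi\rangle=\mathbb E\int_0^T\langle Bu_t,Y_t\rangle\,dt .$$
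As in [9, Proposition 2], approximate controllability at time $T$ therefore holds if and only if $B^*Y=0$ implies $\xi=0$.

**Proposition 1.** *Assume (D) or (T), and let $b_1,\dots,b_m\in\mathcal E$. If every saturated subspace of $\mathcal E$ containing the $b_i$ is dense in $H$, then (1) is approximately controllable at every time.*

*Proof.* We follow the finite-dimensional argument of [4, 8]. Suppose $B^*Y=0$, and let $V$ be the space of $v\in\mathcal E$ with $\langle Y,v\rangle=0$ almost everywhere on $[0,T]\times\Omega$. For $v\in\mathcal E$,
$$
d\langle Y_t,v\rangle=-\big(\langle Y_t,Av\rangle+\langle Z_t,Cv\rangle\big)dt+\langle Z_t,v\rangle\,dW_t . \tag{4}
$$
If $v\in V$, both integrands vanish. If also $Cv\in V$, then $\langle Z,Cv\rangle=0$, and hence $Av\in V$. So $V$ is saturated and contains the $b_i$. It is therefore dense, which gives $Y=0$ and $\xi=0$. ∎

## 4 A necessary condition for approximate controllability

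The next result says that the profiles of a controllable system cannot lie in a finite-dimensional saturated space, even one made of distributions.

**Proposition 2.** *Assume (T), and let $V\subset\mathcal D'(\mathbb T)$ be a finite-dimensional saturated subspace containing the profiles. Then*
$$\inf_u\mathbb E|X_T^{x,u}|^2>0\qquad\text{for all }x\in H\setminus V\text{ and all }T>0 .$$
*The same holds for a system in a finite-dimensional real or complex space $H$ and a saturated $V\subset H$ containing the profiles.*

**Remark 1.** The finite-dimensional statement is essentially contained in [4]. Under (T) we use the quotient of norms familiar from backward uniqueness (Bardos and Tartar [2]; see [3] for stochastic equations). The additional point is that the Itô correction makes the estimate independent of the control.

*Proof.* Put $L=I-\Delta$ and fix $s\le-4$ with $V\subset H^{s+4}(\mathbb T)$. Write $|y|_j=|L^{(s+j)/2}y|_{L^2}$. Let $\Pi$ be the orthogonal projection of $H^s$ onto $V^\perp$. Both $I-\Pi$ and $(I-\Pi)A$ extend to bounded maps from $H^s$ to $H^{s+4}$. The process $X=X^{x,u}$ is mean-square continuous in $H^{s+4}$ and solves (1) strongly in $H^{s+2}$.

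Let $S=V\cap C^{-1}V$ and decompose $X=y+\sigma+v$, with $y=\Pi X$, $\sigma\in S$ and $v\in V\ominus S$. By hypothesis $\Pi B=0$ and $\Pi A\sigma=\Pi C\sigma=0$. Hence
$$
dy=(-Ly+f)dt+g\,dW,\qquad f=y-(I-\Pi)Ay+\Pi Av,\qquad g=\Pi C(y+v).
$$
The map $\Pi C$ is injective on the finite-dimensional space $V\ominus S$. So there are constants $K,\varepsilon>0$, independent of $u$, such that
$$
|f|_j+|g|_j\le K(|y|_j+|v|_0)\quad(j=0,1),\qquad |g|_0^2\ge2\varepsilon|v|_0^2-K|y|_0^2 .
$$
Put $h_j=\mathbb E|y|_j^2$ and $w=\mathbb E|v|_0^2$. By Itô's formula, $h_0$ and $h_1$ are $C^1$ and, with a larger $K$,
$$
h_0'\ge-2h_1-Kh_0+\varepsilon w,\qquad h_1'\le-2h_2+K(h_1+w). \tag{5}
$$

We have $h_0(0)>0$ and $h_1^2\le h_0h_2$. As long as $h_0>0$, the quotient $Q=h_1/h_0$ therefore satisfies
$$Q'\le2KQ+(K-\varepsilon Q)\,w/h_0 .$$
The last term is nonpositive when $Q\ge K/\varepsilon$. Hence $Q\le Q_*:=\max(Q(0),K/\varepsilon)e^{2KT}$. Now (5) gives $h_0'\ge-(2Q_*+K)h_0$, so $h_0$ cannot vanish on $[0,T]$, and
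$$\mathbb E|X_T|^2\ge h_0(T)\ge h_0(0)\,e^{-(2Q_*+K)T}.$$
The right-hand side does not depend on $u$.

In finite dimensions the same decomposition gives $h_0'\ge-Kh_0$ at once. ∎

We now describe what happens when no such $V$ exists. The following notions make sense over $\mathbb K=\mathbb R$ or $\mathbb C$.

**Definition 3.** A *frame* in a module is a pair $(S,V)$ of finite-dimensional subspaces with $S+AS+CS\subset V$. Its *index* is $\dim V-\dim S$.

The profiles give the frame $(0,\operatorname{span}b_i)$, of index at most $m$. If $\mathcal Y$ is a submodule, the intersection of a frame with $\mathcal Y$ and its image modulo $\mathcal Y$ are frames, and
$$
\operatorname{ind}(S,V)=\operatorname{ind}(S\cap\mathcal Y,V\cap\mathcal Y)+\operatorname{ind}\big((S,V)\bmod\mathcal Y\big). \tag{6}
$$

If $V$ is not saturated, choose $v\in V$ with $Cv\in V$ and $Av\notin V$. Then $v\notin S$, and $(S+\mathbb Kv,\,V+\mathbb KAv)$ is a frame of the same index. Repeating this step from a frame $(S_0,V_0)$, we either reach a finite-dimensional saturated space containing $V_0$, or obtain an infinite sequence $(S_k,V_k)$, which we call a *chain*. Along a chain the index is constant and $\dim S_k\to\infty$. Each $V_k$ lies in $\mathbb K[A]V_0$ and in every saturated subspace containing $V_0$.

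For a linear map $a$ and a finite-dimensional subspace $S$, define the *defect*
$$\operatorname{def}_aS=\dim(S+aS)-\dim S .$$
It does not increase when $S$ is intersected with an $a$-invariant subspace, or reduced modulo one. If $aS\subset S+E$ and $a'S\subset S+E'$, then $aa'S\subset S+E+aE'$. So the defects of $a+a'$ and $aa'$ are at most $\operatorname{def}_aS+\operatorname{def}_{a'}S$. Consequently, along a chain,
$$
\sup_k\operatorname{def}_aS_k<\infty\qquad\text{for every }a\in\mathcal A. \tag{7}
$$

Two lemmas draw consequences from this. The first is a linear isoperimetric inequality. Its reduction to sets by means of leading terms is a known device; compare Gromov [10].

**Lemma 1.** *Let $a_1,a_2$ be commuting endomorphisms of a vector space, and let $\mathcal T$ be the subspace of vectors killed by some nonzero polynomial in $a_1,a_2$. Let $S$ be the union of an increasing sequence of finite-dimensional spaces $S_k$ with $\operatorname{def}_{a_i}S_k\le d$ for $i=1,2$. Then $S\cap\mathcal T$ has codimension at most $d^2$ in $S$.*

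*Proof.* Reducing modulo $\mathcal T$, we may assume $\mathcal T=0$. Then $S_k$ generates a finitely generated torsion-free $\mathbb C[t_1,t_2]$-module, which embeds in a free one. Fix a monomial order there. The dimension of a finite-dimensional subspace equals the number of its leading monomials. Hence the set $\Lambda$ of leading monomials of $S_k$ satisfies $|t_i\Lambda\setminus\Lambda|\le d$.

View $\Lambda$ as a subset of finitely many copies of the grid of exponents. Each row meeting $\Lambda$ contributes an element to $t_1\Lambda\setminus\Lambda$, and each column contributes one to $t_2\Lambda\setminus\Lambda$. So $\Lambda$ meets at most $d$ rows and $d$ columns, and $\dim S_k\le d^2$. ∎

**Lemma 2.** *Let $\mathcal T$ be a module over $\mathbb K$ on which $A$ and $C$ commute. Suppose that it is finitely generated over $\mathbb K[z]$, where $z$ acts as $A+\lambda C$. Let $(S_k,V_k)$ be increasing frames in $\mathcal T$, with bounded index and $\dim S_k\to\infty$.*

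*Then the $\mathbb K(z)$-space $\mathbb K(z)\otimes_{\mathbb K[z]}\mathcal T$ has a $C$-invariant subspace $\mathcal L$, of dimension $r\ge1$, whose inverse image $\mathcal Y\subset\mathcal T$ satisfies*
$$\operatorname{ind}(S_k\cap\mathcal Y,V_k\cap\mathcal Y)\ge r\qquad\text{for large }k .$$

*Proof.* Put $S=\bigcup S_k$ and $V=\bigcup V_k$, so that $\dim V/S<\infty$. Among the subspaces $E$ of finite codimension in $S$, choose one whose $\mathbb K(z)$-span $\mathcal L$ has the least dimension $r$. The $\mathbb K[z]$-torsion of $\mathcal T$ is finite-dimensional, so $r\ge1$.

Since $CE\subset V$, the space $E\cap C^{-1}E$ also has finite codimension in $S$. By minimality it spans $\mathcal L$. Hence $C\mathcal L\subset\mathcal L$, and $\mathcal Y$ is a submodule.

For large $k$, the space $S'=S_k\cap\mathcal Y$ contains $r$ vectors independent over $\mathbb K(z)$. If $i$ is the index in question, then $\operatorname{def}_zS'\le i$, and for every $n$
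$$(n+1)r\le\dim(S'+zS'+\dots+z^nS')\le\dim S'+ni .$$
Therefore $i\ge r$. ∎

## 5 The number of inputs for diagonal systems

Assume (D), and call $\tau_n=(\alpha_n,\gamma_n)\in\mathbb C^2$ the *joint eigenvalues*. The multiplicity of a joint eigenvalue is the number of times it occurs in this sequence. Since $A$ and $C$ are real, we may choose the basis so that complex conjugation permutes the $e_n$ and fixes those for which $\tau_n$ is real.

**Theorem 1.** *Assume (D).*

*(i) If (1) is approximately null-controllable at some time, then all but finitely many $\tau_n$ lie on an algebraic curve of degree at most $m$.*

*(ii) Suppose that the $\tau_n$ are distinct, and that their Zariski closure consists of a curve of degree $d$ and $\ell$ isolated points. Then*
$$d\le\mu_0\le\mu\le d+\ell .$$
*In particular, $\mu_0=\mu=d$ when $\ell=0$.*

*(iii) Each of $\mu_0$ and $\mu$ is finite if and only if the $\tau_n$ have bounded multiplicities and lie on an algebraic curve.*

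**Remark 2.** Isolated points can raise the count. In Example 2 of [9], the Zariski closure is a line together with one point, and it is shown there that one input fails. By (ii), two inputs succeed.

*Proof.* **Step 1.** *If (1) is approximately null-controllable at some time and $J\subset\mathbb N$ is infinite, then no finite-dimensional saturated $V\subset\mathbb C^J$ contains the restrictions $b_i|_J$.*

Suppose that $V$ does. Choose a finite $F\subset J$, with $|F|>\dim V$, such that restriction to $F$ is injective on $V+CV$. Then $V|_F$ is a proper saturated subspace of $\mathbb C^F$ containing the $b_i|_F$. The coordinates of $X$ in $F$ solve a closed finite-dimensional system, which is approximately null-controllable. This contradicts Proposition 2.

**Step 2.** *Proof of (i).*

Consider the integers $e\ge0$ for which there exist:

- a set $J\subset\mathbb N$;
- a nonzero polynomial $P$ of degree at most $e$, with $P(\tau_n)=0$ for all but finitely many $n\notin J$;
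- a frame $(S_0,V_0)$ in $\mathbb C^J$, of index at most $m-e$, with all $b_i|_J\in V_0$.

The value $e=0$ qualifies, with $J=\mathbb N$ and $P=1$, and always $e\le m$. Take the largest $e$. It suffices to show that $J$ is then finite.

If $J$ is infinite, Step 1 shows that $(S_0,V_0)$ starts a chain $(S_k,V_k)$. Let $\mathcal T$ be the $\mathbb C[A,C]$-torsion submodule of $\mathbb C[A,C]V_0$. By Lemma 1, $\dim(S_k\cap\mathcal T)\to\infty$. Being finitely generated, $\mathcal T$ is killed by a single nonzero polynomial $P_0(A,C)$.

Choose $\lambda$ so that, in the variables $z=\alpha+\lambda\gamma$ and $\gamma$, the polynomial $P_0$ contains the monomial $\gamma^{\deg P_0}$. Then $\mathcal T$ is finitely generated over $\mathbb C[z]$. Lemma 2, applied to the frames $(S_k\cap\mathcal T,V_k\cap\mathcal T)$, gives $\mathcal L$, $\mathcal Y$ and $r\ge1$.

Let $P_1\in\mathbb C(z)[\gamma]$ be the minimal polynomial of $C$ on $\mathcal L$. Its degree in $\gamma$ is at most $r$. It divides $P_0$, so by Gauss's lemma it is a factor of $P_0$ in $\mathbb C[z,\gamma]$. The total degree and the degree in $\gamma$ agree for $P_0$, and hence for each of its factors. Thus $\deg P_1\le r$.

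The space $P_1\mathcal Y$ lies in the $\mathbb C[z]$-torsion of $\mathcal T$. That torsion is finite-dimensional and $A$-invariant. Since $\alpha_n\to-\infty$, it is supported in a finite set. Let $J_1$ be the union of the supports of the elements of $\mathcal Y$. It follows that $P_1$ vanishes at $\tau_n$ for all but finitely many $n\in J_1$.

Restriction to $J\setminus J_1$ kills $\mathcal Y$. By (6), for large $k$ it maps $(S_k,V_k)$ to a frame of index at most $m-e-r$. With the polynomial $PP_1$, this shows that $e+r$ qualifies, a contradiction.

In the next two steps we assume that the $\tau_n$ are distinct zeros of one polynomial $P$ of degree $d$, irreducible in $\mathbb R[\alpha,\gamma]$. Let $R=\mathbb R[\alpha,\gamma]/(P)$. This is a real module, with $A$ and $C$ acting as multiplication by $\alpha$ and $\gamma$. Let $U=\operatorname{span}(1,\gamma,\dots,\gamma^{d-1})$, and let $V_*\subset R$ be the smallest saturated subspace containing $U$.

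**Step 3.** *For every ideal $I\subset R$ of finite codimension, $V_*+I=R$.*

Choose a real $\lambda$ so that $P$, written in $z=\alpha+\lambda\gamma$ and $\gamma$, contains $\gamma^d$. Then $R$ is free over $\mathbb R[z]$ with basis $1,\dots,\gamma^{d-1}$, and $R=U\oplus zR$. Let $R_j$ be the image of the polynomials of degree at most $j$, with $R_{-1}=0$. The equation $P=0$ gives $\gamma^d\in U+zR_{d-1}$.

If $z^{i-1}\gamma^j$ and $z^{i-1}\gamma^{j+1}$ lie in $V_*$, so does $z^i\gamma^j$. By induction on $i$, $R_{d-1}\subset V_*$.

We claim that the frame $(R_{d-2},R_{d-1})$ starts a chain. This frame and all its extensions $(S,V)$ satisfy $V=U\oplus zS$ and $V\supset R_{d-1}$. They have index $d$, and
$$V+\gamma V\subset U+\gamma U+z(S+\gamma S)\subset U+zV .$$
The two outer spaces are different. Otherwise $zV\subset V+\gamma V$, so a column $\mathbf v$ of basis vectors of $V$ satisfies $z\mathbf v=(M_0+\gamma M_1)\mathbf v$ with constant matrices $M_0,M_1$. Since $1\in V$, we have $\mathbf v(\tau_n)\neq0$. Evaluation at $\tau_n$ then gives $|\alpha_n+\lambda\gamma_n|\le\|M_0\|+|\gamma_n|\,\|M_1\|$, which contradicts (D).

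Thus $\operatorname{def}_\gamma V<d$, that is, $\dim(V\cap\gamma^{-1}V)>\dim S$. Any $v\in(V\cap\gamma^{-1}V)\setminus S$ has $zv\notin U\oplus zS=V$. So $V$ is never saturated, and we obtain a chain $(S_k,V_k)$ of index $d$ inside $V_*$.

Apply Lemma 2 to the frames $(S_k\cap I,V_k\cap I)$ in $I$. The space $\mathbb R(z)\otimes I=\mathbb R(z)[\gamma]/(P)$ is a field of dimension $d$ over $\mathbb R(z)$, and its $C$-invariant subspaces are ideals. Hence $r=d$ and $\mathcal Y=I$. By (6), the image of $(S_k,V_k)$ in $R/I$ has index zero for large $k$. The image of $V_k$ is then an ideal containing $1$, which proves the assertion.

**Step 4.** *There is a real $b\in\mathcal E$ such that every saturated subspace of $\mathcal E$ containing $b,Cb,\dots,C^{d-1}b$ is dense.*

Let $\emptyset=F_0\subset F_1\subset\cdots$ be finite sets which exhaust $\mathbb N$ and are invariant under conjugation. Apply Step 3 to the ideal of the points $\tau_n$, $n\in F_k$. For each $i\in F_k$ it gives $f_{k,i}$ in the complexification of $V_*$ with $f_{k,i}(\tau_n)=\delta_{in}$ for $n\in F_k$.

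Choose numbers $\beta_n>0$, constant on each $G_l=F_l\setminus F_{l-1}$. We take them inductively so small that
$$
\sum_{n\in G_l}(1+|\alpha_n|)^l\beta_n\le2^{-l},\qquad
\sum_{n\in G_l}|f_{k,i}(\tau_n)|^2\beta_n^2\le2^{-l}\beta_i^2\quad(k<l,\ i\in F_k).
$$
Then $b=\sum\beta_ne_n$ is real and belongs to $\mathcal E$, and
$$|\beta_i^{-1}f_{k,i}(A,C)b-e_i|^2\le2^{-k}.$$
The map $f\mapsto f(A,C)b$ is a map of modules from $R$ to $\mathcal E$. So a saturated subspace containing the image of $U$ contains the image of $V_*$. Its closure then contains every $e_i$.

**Step 5.** *Conclusion.*

In (ii), each irreducible component of the curve contains infinitely many $\tau_n$. It is therefore contained in any curve provided by (i), and $\mu_0\ge d$.

The set of joint eigenvalues is invariant under conjugation. So the curve has a real square-free equation of degree $d$, which we factor into real irreducible polynomials. Assign each $\tau_n$ on the curve to the first factor vanishing at it. Distinct factors have finitely many common zeros, so each factor receives infinitely many points.

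This splits $H$ into real invariant subspaces to which Step 4 applies, and a remainder of dimension $\ell$. Take the $d$ profiles given by Step 4 on these subspaces, together with a basis of the remainder. Proposition 1 gives $\mu\le d+\ell$.

For (iii), suppose $\mu_0<\infty$. By (i), and after adding finitely many lines, the $\tau_n$ lie on a curve. On a joint eigenspace every subspace is saturated, so Proposition 2 bounds its dimension by $\mu_0$.

Conversely, bounded multiplicities allow us to split $H$ into finitely many real invariant subspaces with simple joint eigenvalues. If the $\tau_n$ lie on a curve, each of these subspaces is either finite-dimensional or covered by (ii). Hence $\mu<\infty$. ∎

**Example 1.** Let $A=\Delta$ on $(0,1)$ with Dirichlet conditions, and let $C=(-\Delta)^s$ with $0<s<\frac12$. Then $\tau_n=(-(\pi n)^2,(\pi n)^{2s})$.

If $s=p/q$ in lowest terms, these points lie on the irreducible curve $\gamma^q=(-\alpha)^p$, of degree $q$. If $s$ is irrational, the monomials $\alpha_n^i\gamma_n^j$ all grow at different rates, so no curve contains infinitely many $\tau_n$. Hence
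$$
\mu_0=\mu=\begin{cases}q,& s=p/q\text{ in lowest terms},\\ \infty,& s\notin\mathbb Q .\end{cases}
$$
For instance, $s=1/3$ needs three inputs, and $s=0.333$ needs one thousand.

Condition (2) does not detect this. No three $\tau_n$ are collinear, so each eigenspace of $A^*+\lambda C^*$ is spanned by at most two of the $e_n$. The two profiles $\sum2^{-n}e_n$ and $\sum n2^{-n}e_n$ therefore satisfy (2), even for all complex $\lambda$ and $\alpha$.

**Example 2.** On a flat torus take $A=\Delta$ and $C=v\cdot\nabla$, where $v$ is a constant vector with $0<|v|^2<2$. This is the periodic, constant-coefficient version of Example 1 of [9]. The joint eigenvalues are $(-|\kappa|^2,\,i\,v\cdot\kappa)$, with $\kappa$ in the lattice $\Gamma^*$ of frequencies.

For $N=1$ they are distinct points of a parabola, so $\mu_0=\mu=2$. For $N\ge2$ the polynomials $|\kappa|^2$ and $v\cdot\kappa$ are algebraically independent, and $\Gamma^*$ is Zariski dense. Hence $\mu_0=\infty$.

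## 6 The heat equation with an analytic noise coefficient

We turn to assumption (T), that is, to the equation
$$dX=\Big(\Delta X+\sum_{i=1}^m u^ib_i\Big)dt+cX\,dW\qquad\text{on }\mathbb T=\mathbb R^N/\Gamma .$$

**Theorem 2.** *Assume (T).*

*(i) Let $N\ge2$. For any $b_1,\dots,b_m\in L^2(\mathbb T)$ there is a closed subspace $H_0\subset H$ of infinite codimension such that*
$$\inf_u\mathbb E|X_T^{x,u}|^2>0\qquad\text{for all }x\notin H_0\text{ and all }T>0 .$$
*In particular $\mu_0=\infty$. Unless $c$ depends on a single linear coordinate, $H_0$ can be taken finite-dimensional.*

*(ii) Let $N=1$. There are four bounded profiles which give approximate controllability at every time.*

*(iii) Let $N=1$. If $P(c,c')=0$ for some nonzero polynomial $P$, then there are finitely many analytic profiles which give approximate controllability at every time. Otherwise no finite family of $C^\infty$ profiles gives approximate null-controllability at any time.*

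**Remark 3.** If the eigenvalues of $\Delta$ have unbounded multiplicities, as on the square torus, then $\mu_0=\infty$ already follows by taking expectations in (1). The finite dimension of $H_0$ does not follow in this way.

For almost every lattice, however, the multiplicities are at most two. Then two inputs suffice when $c$ is constant, by Theorem 1 applied to the cosines and to the sines. By (i), in dimension $N\geq2$ every nonconstant analytic perturbation of such a $c$, however small, makes the number infinite.

The proof of (i) rests on the following statement, which we prove after the theorem.

**Proposition 3.** *Assume (T) with $N\ge2$, and let $(S_k,V_k)$ be a chain in $\mathcal D'(\mathbb T)$. Then $c(y)$ depends only on $\nu\cdot y$ for some unit vector $\nu$. Moreover, some $S_k$ contains a nonzero finite sum of eigenvectors of $\Delta'=\Delta-(\nu\cdot\nabla)^2$.*

*Proof (of Theorem 2).* **Step 1.** *Proof of (i).*

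Suppose that $c$ does not depend on a single linear coordinate. By Proposition 3 there is no chain, so the profiles lie in a finite-dimensional saturated space $V$. Proposition 2 gives the result with $H_0=V\cap H$.

Now let $c$ depend only on $\nu\cdot y$. Consider the Fourier projections $\pi$ which remove finitely many eigenspaces of $\Delta'$. They are real, have infinite rank, and commute with $A$ and $C$. Among all such $\pi$ and all frames in $\pi\mathcal D'(\mathbb T)$ whose second space contains the $\pi b_i$, choose a pair with the least index.

Assume that this frame starts a chain. Let $w\in S_k$ be the element given by Proposition 3, and let $\pi'$ remove, in addition, the eigenspaces occurring in $w$. The intersection of $(S_k,V_k)$ with $\ker\pi'$ is a nonzero frame.

Its index is positive. Otherwise it would be a nonzero finite-dimensional space invariant under $\Delta$ and $c$. Such a space consists of trigonometric polynomials and contains an eigenvector of multiplication by $c$, which is impossible. By (6), the frame $(\pi'S_k,\pi'V_k)$ then has a smaller index, contrary to our choice.

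Hence the $\pi b_i$ lie in a finite-dimensional saturated space $V$. The process $\pi X$ solves (1) with profiles $\pi b_i$ and initial state $\pi x$. Proposition 2 gives the result with $H_0=\{x\in H:\pi x\in V\}$.

**Step 2.** *Proof of (ii).*

We first recall why the solution of (3) is analytic in space before time $T$. The argument by a moving analytic weight follows [17]. Put $|D|=\sqrt{-\Delta}$. For small $\rho>0$, the operators
$$C_t=e^{\rho(T-t)|D|}\,C\,e^{-\rho(T-t)|D|}$$
have norm at most $\sum_\kappa|\hat c(\kappa)|e^{\rho T|\kappa|}<\infty$ on $H$. So the equation
$$d\widetilde Y=-\big((\Delta+\rho|D|)\widetilde Y+C_t\widetilde Z\big)dt+\widetilde Z\,dW,\qquad\widetilde Y_T=\xi,$$
has a solution in $H$, by [14]. By uniqueness for (3), $(Y_t,Z_t)=e^{-\rho(T-t)|D|}(\widetilde Y_t,\widetilde Z_t)$. In particular, (4) holds on $[0,T)$ for every distribution $v$.

Let $g$ solve $g-g''=\delta_0$ on the circle, and take the bounded profiles $g,\ cg,\ g',\ cg'$. Suppose $B^*Y=0$. As in Proposition 1, the distributions $v$ with $\langle Y,v\rangle=0$ almost everywhere form a saturated space $V$.

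This space contains $g''$ and $g'''$, hence $\delta_0$ and $\delta_0'$. Since $c\,\delta_0^{(k)}$ is a combination of $\delta_0,\dots,\delta_0^{(k)}$, induction shows that $V$ contains every $\delta_0^{(k)}$. Thus the analytic function $Y_t$ vanishes to infinite order at $0$, for almost every $(t,\omega)$. So $Y=0$ and $\xi=0$.

**Step 3.** *Proof of (iii).*

If $c$ and $c'$ are algebraically independent, so are $c$ and $c'^2=\frac12[[A,C],C]$. By analyticity, no nonzero polynomial in these two elements of $\mathcal A$ kills a nonzero smooth function. By (7) and Lemma 1, there is no chain in $C^\infty(\mathbb T)$. Proposition 2 gives the negative assertion.

Now suppose $P(c,c')=0$. The field $\mathbb F=\mathbb C(c,c')$ is the function field of a compact Riemann surface $\mathcal R$. It is stable under the derivative $\partial$ of the circle, and $\partial=c'\,d/dc$ is a meromorphic vector field on $\mathcal R$. Let $E\subset\mathcal R$ be the finite, nonempty set of poles of $c$ and of $\partial$.

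Each point of the circle determines a point of $\mathcal R$, whose local ring consists of the elements of $\mathbb F$ analytic at the given point. This ring contains $c$ and is stable under $\partial$, so the point is not in $E$. Hence elements of $\mathbb F$ with poles only in $E$ are analytic on the circle.

By the Riemann–Roch theorem, there is $\theta\in\mathbb F$ whose poles are exactly the points of $E$, with orders as large as we wish. At each point of $E$, take the order larger than the pole order of $c$, and larger than one plus the pole order of $\partial$. Subtracting a constant, we may assume that $\theta$ has a periodic primitive $\Theta$.

Let $L_k\subset\mathbb F$ be the space of functions whose polar divisor is at most $k$ times that of $\theta$. Then $cL_k\subset L_{k+1}$. For any constant $\beta$, the operator $\partial+\theta+\beta$ changes the order of a function at each point of $E$ exactly as multiplication by $\theta$ does, and creates no other pole. It therefore induces an injection $L_k/L_{k-1}\to L_{k+1}/L_k$. By Riemann–Roch, these quotients have the same dimension for $k\ge k_0$. Thus
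$$
L_{k+2}=L_{k+1}+(\partial+\theta+\beta)^2L_k\qquad(k\ge k_0). \tag{8}
$$

Let $\chi$ be an injective character of the circle, and put $w_j=\chi^je^{\Theta}$. Then $A(w_jf)=w_j(\partial+\theta+\beta_j)^2f$ for a constant $\beta_j$. If a saturated space contains $w_jL_{k+1}$, it contains $w_jL_k$ and $Cw_jL_k$. For $k\geq k_0$ it then contains $w_jL_{k+2}$, by (8).

Let $n$ be the largest number of points in a level set of $c$. As profiles, take the real and imaginary parts of bases of the spaces $w_jL_{k_0+1}$, $0\le j<n$. Every saturated space containing them contains $w_j\mathbb C[c]$ for $0\le j<n$.

Suppose that $f\in L^2$ is orthogonal to all these functions. The Weierstrass theorem and a change of variables give, for almost every $\gamma\in\mathbb R$,
$$\sum_{y:\,c(y)=\gamma}\frac{\overline{f(y)}\,e^{\Theta(y)}}{|c'(y)|}\,\chi(y)^j=0\qquad(0\le j<n).$$
This is a Vandermonde system, so $f=0$. Proposition 1 completes the proof. ∎

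It remains to establish Proposition 3. We use two standard tools.

The first is subanalytic geometry [6]. A compact subanalytic set of dimension $j$ has a finite partition into connected subanalytic analytic submanifolds, those of dimension $j$ being open in the set. Subanalytic subsets of $\mathbb T$ are stable under first-order definitions, and taking the closure preserves dimension.

The second is the structure of a distribution supported in a submanifold $M$ [13, Theorem 2.3.5]. In local coordinates with $M=\{y''=0\}$, it is a finite sum $\sum_{|\beta|\le r}w_\beta(y')\otimes\partial^\beta\delta(y'')$. We then say that it has *transversal order* at most $r$, with *leading part* $\sum_{|\beta|=r}w_\beta\,\eta^\beta$. A differential operator of order $l$ raises the transversal order by at most $l$. It multiplies the leading part by its symbol of order $l$, obtained by replacing $\partial$ with $\eta$ and restricted to vectors $\eta$ normal to $M$.

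*Proof (of Proposition 3).* Put $S=\bigcup S_k$ and $\mathcal P=\mathbb C[A]V_0\supset S$. Every $A$-invariant subspace of $\mathcal P$ is finitely generated over $\mathbb C[A]$. Put
$$\varphi=|\nabla c|^2=\tfrac12[[A,C],C]\in\mathcal A .$$

**Step 1.** *We have $dc\wedge d\varphi=0$.*

Let $\mathcal T_j$ be the submodule of distributions supported in some compact subanalytic set of dimension at most $j$. Thus $\mathcal T_{-1}=0$ and $\mathcal T_N=\mathcal D'(\mathbb T)$. Take the least $j$ for which $S\cap\mathcal T_j$ is infinite-dimensional.

Suppose $j=N$. By (7) and Lemma 1, some $w\in S\setminus\mathcal T_{N-1}$ satisfies $P(c,\varphi)w=0$ with $P\ne0$. The zero set of the analytic function $P(c,\varphi)$ contains the support of $w$, so this function vanishes identically. Hence $dc\wedge d\varphi=0$.

Suppose $j<N$. Since $\mathcal P\cap\mathcal T_j$ is finitely generated, all its elements are supported in one compact subanalytic set $\mathcal K$ of dimension $j$. Partition $\mathcal K$ as above, and let $M$ be a piece of dimension $j$.

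Let $\mathcal O_r$ be the space of distributions supported in $\mathcal K$ which have transversal order at most $r$ near every point of $M$ outside some subanalytic set of dimension less than $j$. Here order $-1$ means vanishing. The $\mathcal O_r$ exhaust the distributions supported in $\mathcal K$, and $\mathcal O_{-1}$ is a submodule.

A distribution which lies in $\mathcal O_{-1}$ for every such piece $M$ belongs to $\mathcal T_{j-1}$. We can therefore fix $M$ so that $S\cap\mathcal T_j$ has infinite-dimensional image modulo $\mathcal O_{-1}$. Put
$$\mathcal G=\bigoplus_{r\ge0}\mathcal O_r/\mathcal O_{r-1}.$$

A differential operator of order $l$ with analytic coefficients induces on $\mathcal G$ a map of degree $l$, given by multiplication by its symbol $\sigma(y,\eta)$. These maps commute.

Such a map is injective unless $\sigma$ vanishes on the whole normal bundle of $M$. Indeed, otherwise the points $y\in M$ where $\sigma(y,\cdot)$ vanishes on the normal space form a proper analytic subset of the connected manifold $M$. This subset is subanalytic, of dimension less than $j$. Outside it, multiplication by $\sigma$ is an injective map between bundles of homogeneous polynomials. It has local smooth left inverses, and so is injective on leading parts.

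For a finite-dimensional space $E$ of distributions supported in $\mathcal K$, let $\operatorname{gr}E\subset\mathcal G$ be the sum of the spaces $(E\cap\mathcal O_r)/(E\cap\mathcal O_{r-1})$. Its dimension is that of $E$ modulo $\mathcal O_{-1}$. If $a$ has symbol $\sigma$, then
$$\operatorname{gr}(E+aE)\supset\operatorname{gr}E+\sigma\operatorname{gr}E .$$
Consequently the increasing spaces $\operatorname{gr}(S_k\cap\mathcal T_j)$ have unbounded dimension and, by (7), bounded defect for the symbol of each $a\in\mathcal A$.

The symbol of $A$ is $|\eta|^2$. For $l\geq 0$, the iterated commutator $(\operatorname{ad}A)^lC$ has order at most $l$, with symbol $\sigma_l=(2\eta\cdot\nabla)^lc$. By Lemma 1, some nonzero polynomial $P(|\eta|^2,\sigma_l)$ kills a nonzero element of $\mathcal G$. Taking components of highest degree, we may assume that $P$ is homogeneous for the weights $2$ and $l$. Then $P(1,\cdot)\neq0$, while by the injectivity above $P(|\eta|^2,\sigma_l)$ vanishes on the normal bundle. Hence each $\sigma_l$ is locally constant on the unit normal bundle.

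By Taylor's formula, $c(y+t\eta)=G(t)$ is independent of $(y,\eta)$ in a connected open piece of this bundle. For small $t>0$, the variables $(y,\eta,t)$ are local coordinates on an open subset of $\mathbb T$, and $|\nabla t|=1$. There $\varphi=G'(t)^2$, so $dc\wedge d\varphi=0$. By analyticity this holds everywhere.

**Step 2.** *The function $c$ depends on one linear coordinate.*

Lift $c$ to $\mathbb R^N$, and put $\nu=\nabla c/|\nabla c|$ on a ball where $\nabla c\ne0$. By Step 1, $\nu$ is an eigenvector of $\nabla^2c$. Hence
$$D\nu=|\nabla c|^{-1}(I-\nu\otimes\nu)\nabla^2c$$
is symmetric and kills $\nu$. So the integral curves of $\nu$ are straight, and
$$\nabla c(y+t\nu(y))=g(y,t)\,\nu(y)$$
for small $t$, with a scalar $g$. By analyticity this holds for all real $t$, and $g$ is bounded.

Let $e\perp\nu(y)$ be a unit eigenvector of $D\nu(y)$, with eigenvalue $\rho$. Differentiating in the direction $e$ and taking the scalar product with $e$, we get
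$$(1+t\rho)\,\partial_e^2c(y+t\nu(y))=\rho\,g(y,t).$$
If $\rho\ne0$, the almost periodic function $t\mapsto\partial_e^2c(y+t\nu(y))$ tends to zero at infinity, and so vanishes identically. This contradicts $g(y,0)\neq0$. Therefore $\nu$ is constant. By analyticity, $\partial_ec\equiv0$ for every $e\perp\nu$.

In particular, the frequencies of $c$ lie in $\mathbb Z\kappa_0$, for a primitive vector $\kappa_0\in\Gamma^*$ parallel to $\nu$.

**Step 3.** *The defects $\operatorname{def}_{\Delta'}S_k$ are bounded.*

Write $\partial=\nu\cdot\nabla$ and $c'=\partial c$, so that $\varphi=c'^2$. The algebra $\mathcal A$ contains $G=[A,C]=2c'\partial+c''$ and $\psi=[G,\varphi]=4\varphi c''$. Direct computation gives
$$
\begin{aligned}
2(\varphi A+A\varphi)-G^2&=4\varphi\Delta'+3c''^2+2c'c''',\\
\tfrac14\varphi[G,\psi]-\tfrac1{16}\psi^2&=\varphi^2(3c''^2+2c'c''').
\end{aligned}
$$
Hence $\varphi^3\Delta'=\Delta'\varphi^3$ belongs to $\mathcal A$.

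Next, $\varphi^3$ has finite-dimensional kernel in $\mathcal P$. Its zeros form finitely many parallel subtori, and it vanishes there to order at most some $n_0$. The elements of its kernel are supported in these subtori and have transversal order less than $n_0$.

The operator $A$ raises the transversal order by two and preserves the leading coefficient. So elements of the same order with linearly independent leading coefficients are independent over $\mathbb C[A]$. In $\mathcal P$ there are at most $\dim V_0$ of them. The kernel thus has dimension at most $n_0\dim V_0$.

Together with (7), this shows that $S_k\cap\varphi^3S_k$ has bounded codimension in $S_k$. The operator $\Delta'$ maps this subspace into $\varphi^3\Delta'S_k$. Applying (7) to $\varphi^3\Delta'$ proves the assertion.

**Step 4.** *Conclusion.*

Apply Lemma 1 to $A$ and $\Delta'$, and let $\mathcal T$ be the corresponding torsion space. Since $\mathcal P\cap\mathcal T$ is finitely generated over $\mathbb C[A]$, it is killed by one nonzero polynomial $P(A,\Delta')$. Put $n=2\deg P$.

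The space $S\cap\mathcal T$ has finite codimension in $S$, and each $(S+c^iS)/S$ is finite-dimensional by (7). So there is $w\ne0$ with
$$w,\ cw,\ \dots,\ c^nw\in S\cap\mathcal T .$$

For a coset $\mathcal C$ of $\mathbb Z\kappa_0$ in $\Gamma^*$, let $w_{\mathcal C}$ be the part of the Fourier series of $w$ carried by $\mathcal C$. Taking this part commutes with $A$ and $C$. On $\mathcal C$, the operator $\Delta'$ is a scalar $\zeta$, and each eigenvalue of $A$ occurs at most twice.

Suppose $P(\cdot,\zeta)\ne0$. Then the $n+1$ distributions $c^iw_{\mathcal C}$ lie in a space spanned by at most $n$ exponentials. So a nonzero polynomial in $c$ kills the trigonometric polynomial $w_{\mathcal C}$, and $w_{\mathcal C}=0$.

Only finitely many $\zeta$ satisfy $P(\cdot,\zeta)=0$. Hence $w$ is a finite sum of eigenvectors of $\Delta'$. ∎

**Example 3.** On $\mathbb R/2\pi\mathbb Z$, the coefficient $c(y)=\cos y$ satisfies $c^2+c'^2=1$. The equation can therefore be controlled through finitely many analytic profiles.

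For $c(y)=e^{\cos y}$ we have $c'/c=-\sin y$. A relation $P(c,c')=0$ would make the exponential an algebraic function. So no finite family of $C^\infty$ profiles controls this equation, although four bounded profiles do.

**Remark 4.** We do not claim that the number four in Theorem 2(ii) is optimal, and we have not determined the exact contribution of the isolated points in Theorem 1(ii). Noncommuting operators on a domain with boundary are not covered, since the proof of Proposition 2 needs $C$ to act on the whole scale of spaces defined by $A$.
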